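# Integrality and divisibility decide which near-optimal synchronization spectra exist, away from extreme link densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed networks that are optimal for synchronization have quantized Laplacian spectra. Here we extend this quantization from the optimum to the spectra around it, and give conditions that are both necessary and sufficient. For $n$ nodes and $m$ links, let $k=\lfloor m/(n-1)\rfloor$ and $K=\min(k,n-1-k)$. Consider a candidate spectrum with trace $m$ whose total squared spread exceeds the minimum by at most $\frac17\ln K$. If $K\ge8$, it belongs to a strongly connected unweighted network exactly when its characteristic polynomial has integer coefficients. If $n$ is large and $K\ge(\ln n)^{20}$, it belongs to a balanced unweighted network exactly when, in addition, $n$ divides the product of the nontrivial eigenvalues. This second quantization raises the synchronization landscape of balanced networks. For almost all pairs $(n,m)$, their least total squared spread exceeds the unconstrained minimum by an amount of exact order $\sqrt{\ln n}$, and negative integer interactions cannot lower it.

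---

Coupled lasers, clocks, and averaging protocols reach agreement most easily when the nontrivial Laplacian eigenvalues of their network lie close together. Nishikawa and Motter [1] proved that, for integer interaction strengths, these eigenvalues can all coincide only at an integer $k$. The number of links in an optimal network is therefore $k(n-1)$. For intermediate numbers of links they conjectured that the best spectrum consists of two consecutive integers. Lu, Urschel, and Liu [2] constructed networks with that spectrum for all $n$ and $m$. To our recollection, a revised version of their preprint also proves that it is the unique minimizer, and we claim no credit for that statement. Fish and Sun [3] constructed optimal networks with varying sensitivity to perturbations.

These results concern one spectrum for each $n$ and $m$. The constructions are also hierarchical, typically leaving some nodes with no influence on the others. Many applications require feedback between all nodes [4]. Averaging requires more: the network must be *balanced*, with equal total input and output at each node [5]. De Bruijn networks show that balance can be compatible with optimality [6]. The one on four nodes, for example, has six links and spectrum $0,2,2,2$. On five nodes, however, the only balanced unweighted optimal network is the complete one. Explaining such differences requires knowing which spectra can occur at a given size.

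Here we answer this question near the optimum, for networks that are neither very sparse nor very dense. Integrality turns out to be the only obstruction for strongly connected networks, and balance adds exactly one congruence. The closest general results are those of Boyle and Handelman [7] and of Kim, Ormes, and Roush [8]. They characterize nonzero spectra of primitive nonnegative matrices but leave the size of the matrix free. Laplacian spectra have also been prescribed using real weights [9], and the fixed-size question has been posed for adjacency matrices of strongly connected digraphs [10]. In our results the number of nodes is prescribed and all strengths are $0$ or $1$.

## Results

**Spread and excess.** Let $A_{ij}$ be the strength of the link from node $j$ to node $i$, with $A_{ii}=0$. We call a network *integer* if all $A_{ij}$ are integers, of either sign, and *binary* if they are $0$ or $1$. Its Laplacian $L=\operatorname{diag}(A\mathbf 1)-A$ has eigenvalues $0,\lambda_2,\dots,\lambda_n$. We say that the network *realizes* the polynomial
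$$f(x)=\prod_{i=2}^n(x-\lambda_i).$$

The total strength $m=\sum_{ij}A_{ij}$ is the sum of the roots of $f$. Write $m=k(n-1)+r$ with $0\le r\le n-2$, and put $\bar\lambda=m/(n-1)$ and $\mu_i=\lambda_i-k$. We define the *excess*
$$X:=\sum_{i=2}^n|\lambda_i-\bar\lambda|^2-\frac{r(n-1-r)}{n-1}=\sum_{i=2}^n\bigl(|\mu_i|^2-\operatorname{Re}\mu_i\bigr).\tag{1}$$
In the notation of Ref. [1], $X=(n-1)(m/n)^2(\sigma^2-\sigma_{\min}^2)$. Thus $X$ measures height above the synchronization landscape. Eq. 1 also defines the excess of any monic integer polynomial of degree $n-1$.

For an integer network, $f$ has integer coefficients. If the network is balanced, the standard cofactor argument gives in addition
$$n\mid f(0)\tag{2}$$
(see *Materials and Methods*).

**Quantization rules near the optimum.** Our main result is a converse to these two conditions. Throughout, $K=\min(k,n-1-k)$ and $h=\lceil\log_2n\rceil$, and $C_0,C_1,C_2$ denote sufficiently large absolute constants.

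***Theorem.*** *Let $g$ be a monic integer polynomial of degree $D\ge1$ whose coefficients have absolute value at most $H$. Let $k,a,b$ be nonnegative integers with $a+b+D=n-1$, and let*
$$f(x)=(x-k)^a(x-k-1)^b\,g(x-k).\tag{3}$$

*(A) If $K\ge8D^2H$, then a strongly connected binary network on $n$ nodes realizes $f$.*

*(B) If $K\ge C_0H(D+h)^{11}$, then a balanced binary network on $n$ nodes realizes $f$ if and only if $n\mid f(0)$.*

The proof is given in Supporting Information, Sections 1–4. The spectra of Refs. [1, 2] correspond to $g(y)=y$ or $y-1$. Part A shows in particular that strongly connected networks attain the landscape whenever $K\ge8$.

Some restriction relating $k$ and $H$ is unavoidable. Binary networks satisfy $\operatorname{tr}(kI-L)^2\ge0$, so $g(y)=y^2+H$ with $b=0$ requires $2H\le k^2$.

**Levels above the landscape.** Every monic integer polynomial of small excess has the form of Eq. 3 with small $D$ and $H$ (see *Materials and Methods*). The theorem therefore identifies all low-lying spectra.

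***Corollary 1.*** *Let $f$ be a monic integer polynomial of degree $n-1$ with root sum $m$, and let $k=\lfloor m/(n-1)\rfloor$. Suppose that $K\ge8$ and $X\le\frac17\ln K$. Then a strongly connected binary network realizes $f$. If also $n$ is sufficiently large and $K\ge(\ln n)^{20}$, then a balanced binary network realizes $f$ if and only if $n\mid f(0)$.*

In these ranges, negative or multiple links produce no spectrum that binary links cannot produce, with or without balance.

The excess is itself quantized. It lies in a discrete set independent of $n$ and $m$, and it is never strictly between $0$ and $1$. The level $X=1$ is attained whenever $K\ge32$ and $r\ge1$, by part A with $g(y)=y^2-y+1$ and $b=r-1$.

**Landscape of balanced networks.** Let $X_{\rm bal}(n,m)$ be the least excess of a balanced binary network with $n$ nodes and $m$ links. Put $t=\lceil\sqrt{\log_2n}\rceil$. Let $\omega(n)$ and $\operatorname{rad}n$ be the number and the product of the distinct prime factors of $n$. We call $n$ *ordinary* if
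$$n/\operatorname{rad}n\le2^t\quad\text{and}\quad t^{\omega(n)}\le2^t.$$
The ordinary integers include all primes and have density one.

***Corollary 2.*** *(i) If $K\ge C_1h^{11}$, then*
$$X_{\rm bal}(n,m)=0\iff n\mid k^{\,n-1-r}(k+1)^r.\tag{4}$$

*(ii) In the same range, $X_{\rm bal}\le6(h+1)$. This order is attained: if $n$ is odd and $k=(n-1)/2$, then $X_{\rm bal}\ge\frac16\ln n$.*

*(iii) Let $n$ be ordinary and sufficiently large. For all but $3n2^{-t}$ values of $k\in\{0,\dots,n-1\}$, and for every $r$,*
$$\tfrac14\sqrt{\ln n}\le X_{\rm bal}(n,m)\le C_2\sqrt{\ln n}.\tag{5}$$
*For these $k$, the value $X_{\rm bal}$ is exactly the least excess of a monic integer polynomial of degree $n-1$ with root sum $m$ that satisfies Eq. 2. It is therefore also the minimum over all balanced integer networks.*

The proof is given in Supporting Information, Section 5. At the cusps $r=0$, Eq. 4 says that every prime factor of $n$ divides $k$. Existence in this special case is classical and holds for all $1\le k\le n$. The generalized de Bruijn matrix [11], whose row $i$ has ones in columns $ki,\dots,ki+k-1$ modulo $n$, then has a power proportional to the all-ones matrix. Corollary 2 also covers the link counts between the cusps, and it estimates the loss when divisibility fails.

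## Conclusions

Within the stated ranges, the existence of a near-optimal network is a purely arithmetic question. Strong connectivity costs nothing in spread. The cost of balance depends on the arithmetic of $k$ modulo $n$. It can vanish, it is typically of order $\sqrt{\ln n}$, and at worst it is of order $\ln n$.

Our construction of balanced networks needs $K$ to be at least a power of $\ln n$, and we have not optimized the exponent. We do not know whether Eq. 4 holds for bounded $k$. The results concern eigenvalues only and do not control the Jordan structure, which affects transients [3].

## Materials and Methods

**Divisibility and complements.** The Laplacian of a balanced integer network has zero row and column sums. Its adjugate is therefore $\tau\mathbf 1\mathbf 1^T$ for an integer $\tau$. Since $f(0)$ is, up to sign, the trace of the adjugate, Eq. 2 follows.

The complement of a binary network has Laplacian $nI-\mathbf 1\mathbf 1^T-L$, with nontrivial eigenvalues $n-\lambda_i$ [1]. Complementation preserves balance. For $r\ge1$ it maps $(k,r,\mu_i)$ to $(n-1-k,\,n-1-r,\,1-\mu_i)$, so it preserves $K$ and $X$.

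**Polynomials of small excess.** Write a monic integer polynomial $f$ as in Eq. 3, with $k=\lfloor m/(n-1)\rfloor$ and $g(0)g(1)\ne0$. Here we allow $g=1$. Only the $D$ roots $\mu$ of $g$ contribute to Eq. 1, and each satisfies
$$|\mu|^2-\operatorname{Re}\mu+\tfrac12=\tfrac12\bigl(|\mu|^2+|1-\mu|^2\bigr)\ge|\mu(1-\mu)|.$$
The right sides have product $|g(0)g(1)|\ge1$, so their sum is at least $D$. Hence $D\le2X$. The same identity gives $\sum|\mu|^2\le2X+D\le4X$. By Cauchy–Schwarz, and taking $H$ to be the largest absolute coefficient of $g$,
$$D\le2X,\qquad\sum|\mu|\le3X,\qquad H\le\prod(1+|\mu|)\le\exp(3X).\tag{6}$$

Thus $X=0$ exactly when $g=1$, and only finitely many $g$ have excess below a given bound. If $g\neq 1$, then $X\ge1$. This follows from Eq. 6 when $D\ge2$, and from $\mu\in\mathbb Z\setminus\{0,1\}$ when $D=1$.

Corollary 1 now follows from the theorem. If $X=0$, move one linear factor into $g$, so that $D=H=1$. If $X\ge1$, then
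$$8D^2H\le32X^2\exp(3X)\le\exp(7X)\le K.$$
In both cases $H\le K^{3/7}$ and $D\le h$. Part B then applies because $C_0(2h)^{11}\le K^{4/7}$ when $K\ge(\ln n)^{20}$ and $n$ is large.

**Replicating nodes.** We use a standard calculation with equitable partitions. For a square matrix $B$, write $\mathcal L(B)=\operatorname{diag}(B\mathbf 1)-B$. This does not depend on the diagonal of $B$, so we may allow loops and discard them at the end.

Let $B$ be nonnegative, with row sums $d_j$. Replace each index $j$ by a nonempty set $V_j$. A nonnegative matrix $M$ on $\bigcup_jV_j$ is a *replica* of $B$ if rows in the same $V_i$ are identical and $\sum_{q\in V_j}M_{pq}=B_{ij}$ for $p\in V_i$. We may also add a *star* inside each $V_j$, consisting of unit links from one node to $\beta_j\ge 0$ others.

***Replication rule.*** *The resulting Laplacian spectrum is that of $\mathcal L(B)$ together with, for each $j$, $\beta_j$ copies of $d_j+1$ and $|V_j|-1-\beta_j$ copies of $d_j$. If $B$ is irreducible and $M$ has no zero column, then $M$ is irreducible.*

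To see this, let $U$ be the space of vectors constant on each $V_j$. The star Laplacians vanish on $U$, so the full Laplacian acts on $U$ as $\mathcal L(B)$. The range of $M$ lies in $U$. On the quotient by $U$, the Laplacian therefore acts separately on each $V_j$, as $d_jI$ plus the star Laplacian, modulo constants. The star Laplacian is triangular, with $\beta_j$ ones and otherwise zeros on its diagonal. This gives the spectrum.

For irreducibility, note that every node links to all of some $V_j$. Whenever $B_{ij}>0$, some node of $V_j$ links to all of $V_i$. Hence every node reaches every other.

To *split* a node $q$ of a $0/1$ matrix is to duplicate its row and divide its targets into two nonempty sets, one for each copy. This is the state splitting of symbolic dynamics [12]. It gives a $0/1$ replica, preserves irreducibility, and adds the eigenvalue $d_q$. Copies of a loopless node are loopless.

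# Supporting Information

## 1. Strongly connected realizations

Here we prove part A. We begin with a rank-one modification that will be used twice. Given an integer matrix $\Phi$ of order $S-1$ and integers $c_1,\dots,c_{S-1}$, define $B$ on the indices $0,\dots,S-1$ by
$$B_{ij}=c_j-\Phi_{ij}\quad(j\ge1),\qquad B_{i0}=k-\sum_{j\ge1}B_{ij},\tag{S1}$$
where $\Phi_{0j}:=0$. The row sums of $B$ equal $k$. Modulo $\mathbf 1$, the matrix $\mathcal L(B)=kI-B$ acts as $kI+\Phi$. Its spectrum is thus $0$ together with that of $kI+\Phi$.

Take $\Phi$ to be the companion matrix of $g$, so that $S=D+1$, and take $c_j=\lfloor k/S\rfloor$. Then
$$|B_{ij}-k/S|\le D+H+1\le3DH.$$
Since $k\ge8D^2H$ and $S\le2D$, all entries of $B$ are positive. Put $T_j=1+\max_iB_{ij}$ and $T=\sum_jT_j$. Then $T_j\le\sum_iB_{ij}$ and $T\le k+8D^2H\le n$.

Choose sets $V_j$ of size $T_j$. In each $V_j$ choose subsets $V_{ij}$ of sizes $B_{ij}$ that together cover $V_j$. Link every node of $V_{ij}$ to every node of $V_i$. This is an irreducible $0/1$ replica of $B$.

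Each $V_j$ contains a node outside $V_{jj}$. That node is loopless, has $k$ inputs, and can be the center of a star without duplicating a link. Choose the stars so that exactly $\min(a,T-S)$ of the $T-S$ new eigenvalues equal $k$. The others equal $k+1$. There are at most $b$ of them, since $T-S\le a+b$.

If $a>T-S$, no star links were added, so all row sums equal $k\ge2$. Some column then contains two ones, and we split that node. We repeat until $a$ copies of $k$ have been added in total.

In either case a loopless node $v$ with exactly $k$ inputs remains. Add a node $v'$ with the same inputs, and a link from $v'$ to $v$. By the replication rule this adds the eigenvalue $k+1$. The network stays strongly connected, and $v'$ is loopless with $k$ inputs. Repeating this step supplies the remaining copies of $k+1$. ∎

## 2. Splitting weighted nodes

The following lemma is the last step in the proof of part B. The pigeonhole choice of split is due to Marcus [13] and to Adler, Coppersmith, and Hassner [14]. We add quotas to control the new eigenvalues.

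***Lemma.*** *Let $M$ be an irreducible $0/1$ matrix with row sums $d_p\in\{k,k+1\}$, where $k\ge1$. Let $s_p$ be positive integer weights with greatest common divisor $1$ such that*
$$\sum_ps_pM_{pq}=d_qs_q\quad\text{for all }q.\tag{S2}$$
*Choose integer quotas $0\le\theta_p\le s_p-1$, with $\theta_p=s_p-1$ if $d_p=k+1$, and with $\theta_p=0$ if $d_p=k$ and $M_{pp}=1$. Then there is a balanced binary network on $\sum s_p$ nodes whose Laplacian spectrum is that of $\mathcal L(M)$ together with $\sum\theta_p$ copies of $k+1$ and $\sum(s_p-1-\theta_p)$ copies of $k$.*

We use induction on $\sum(s_p-1)$. If all weights are $1$, Eq. S2 says that $M$ is balanced.

Otherwise, first add a loop at each node with $d_p=k$ and $\theta_p=s_p-1>0$, raising $d_p$ to $k+1$. This preserves $\mathcal L(M)$ and all the hypotheses. Every node with $d_p=k$ and $s_p\ge2$ now has $\theta_p\le s_p-2$.

The weights are not all equal. By irreducibility, some node $q$ of maximum weight has a target of smaller weight. By Eq. S2, $q$ has more than $d_q$ targets. Among any $d_q$ integers, some nonempty subfamily has sum divisible by $d_q$. We can therefore divide the targets into two nonempty sets of total weights $d_qs'$ and $d_qs''$, with positive integers $s'+s''=s_q$.

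Split $q$ accordingly, and give the copies weights $s'$ and $s''$. Eq. S2, irreducibility, and the condition on the greatest common divisor are preserved. There are two cases.

- If $d_q=k+1$, the new eigenvalue is $k+1$. Give the copies quotas $s'-1$ and $s''-1$, which sum to $\theta_q-1$.
- If $d_q=k$, the new eigenvalue is $k$. Share the quota $\theta_q\le(s'-1)+(s''-1)$ between the copies. If $\theta_q>0$, both copies are loopless, as required.

The induction hypothesis completes the proof. ∎

## 3. A small matrix with prescribed spectrum and weights

Assume the hypotheses of part B and that $n\mid f(0)$. Put
$$\ell=D+h,\qquad\Delta=\lfloor n/(10^4\ell^2)\rfloor.$$
Since $n>C_0\ell^{11}$, we have $n/\Delta\le2\cdot10^4\ell^2$. All implied constants below are absolute.

**Cells.** We divide $n$ into *cells* with integer weights in $[\Delta,2\Delta]$. A *kit* consists of $h$ pairs of cells. Pair $i$, for $0\le i<h$, has weights $\Delta$ and $\Delta+\min(2^i,\Delta)$. Each increment $\min(2^i,\Delta)$ is at most one more than the sum of the earlier increments, and the last two equal $\Delta$. Consequently:

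(K) For every integer $\rho\in[0,2\Delta]$, one can select one cell from each pair of a kit with total weight $h\Delta+\rho$.

A kit has weight $W\in[2h\Delta,3h\Delta]$. Take $\lfloor(n-\Delta)/W\rfloor$ kits. The remaining weight lies in $[\Delta,W+\Delta)$, and we divide it into cells with weights in $[\Delta,2\Delta]$. We call each kit, and also this remainder, a *group*. Every group has weight at most $4h\Delta$.

Let $w=(w_0,\dots,w_{S-1})$ be the row vector of cell weights, numbered so that the last $2h$ cells form a kit. Then
$$\sum_jw_j=n,\qquad5000\ell^2\le S\le2\cdot10^4\ell^2.$$
The weights have greatest common divisor $1$, since both $\Delta$ and $\Delta+1$ occur.

We will construct an integer matrix $B$ of order $S$ with three properties:

(P1) $B\mathbf 1=k\mathbf 1$ and $wB=kw$.

(P2) $\mathcal L(B)$ has characteristic polynomial $x(x-k)^{a_1}(x-k-1)^{b_1}g(x-k)$, with $a_1\le a$ and $b_1\le b$.

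(P3) Entries in the same column differ by at most $R=O(H\ell^7)$.

**Marked matrices.** Put $z=-k$. A *marking* of an integer matrix $\Phi$ is a row vector $v$ of residues with $v\Phi\equiv zv\pmod n$. We call the entries of $v$ *marks*. Our aim is a matrix with small entries whose marks are $w_1,\dots,w_{S-1}$. Write $\|\Phi\|$ for the largest absolute column sum.

Start with
$$P(y)=y^{\min(a,h)}(y-1)^{\min(b,h)}g(y).$$
No prime occurs in $n$ with exponent above $h$, so $n\mid f(0)$ implies $n\mid P(z)$. The lattice $\mathbb Z[y]/(P)$ has the basis
$$1,\ y,\ \dots,\ y^{D-1},\ g,\ (y-\nu_1)g,\ (y-\nu_1)(y-\nu_2)g,\ \dots,$$
where the $\nu_i\in\{0,1\}$ list the roots of $P/g$ and the list stops just before $P$. Let $\Phi$ be multiplication by $y$ in this basis. It has characteristic polynomial $P$, and $\|\Phi\|\le DH+1$. Evaluating the basis at $z$ gives a marking whose first mark is $1$.

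Let $\nu=0$ if $a\ge b$, and $\nu=1$ otherwise. Put $\kappa=z-\nu$. If a residue $u$ satisfies $\kappa u\equiv vc\pmod n$ for an integer column $c$, then
$$\begin{pmatrix}\Phi&c\\0&\nu\end{pmatrix}\quad\text{has the marking }(v,u).$$
We call this *adjoining* $u$. It multiplies the characteristic polynomial by $y-\nu$.

**Making all residues available.** Let $n_2=\gcd(n,\kappa^h)$ and $n_1=n/n_2$. Then $n_1$ is coprime to both $\kappa$ and $n_2$.

For each $0\le i<h$, adjoin the residues $n_12^i\kappa^j$ in the order $j=h-1,\dots,0$. Because $n\mid n_1\kappa^h$, each column $c$ can be taken to be zero or a unit vector. Every multiple of $n_1$ modulo $n$ is now a sum of at most $h$ distinct marks $n_12^i$.

Choose $\gamma$ with $\kappa\gamma\equiv1\pmod{n_1}$ and $\gamma\equiv1\pmod{n_2}$. It is a unit modulo $n$. For an existing mark $u$ and $\epsilon\in\{1,2\}$, the residue $\kappa(\epsilon\gamma u)$ differs from $\epsilon u$ by a multiple of $n_1$. We can therefore adjoin $\epsilon\gamma u$ with $\|c\|\le h+2$.

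Starting from the mark $1$, adjoin in this way $2^i\gamma^j$ for $j=1,\dots,h$ and $0\le i\le j$. Every residue is now a sum of at most $h$ distinct marks $2^i\gamma^h$. The matrix has order
$$S_0\le D+2h+h^2+h(h+3)/2\le4\ell^2.$$

**Prescribing the marks.** Any residue can now be adjoined with $\|c\|\le h$. Adjoin $w_{S_0+1},\dots,w_{S-1}$, which include a whole kit. At this stage $\|\Phi\|=O(H\ell)$.

Every residue has a representative $h\Delta+\rho+q\Delta$ with $0\le\rho<\Delta$ and $0\le q\le n/\Delta$. By (K), it is a combination of the marks of this kit with nonnegative integer coefficients of sum $O(\ell^2)$. Hence there is an integer matrix $N$, supported on rows $i>S_0$ and columns $j\le S_0$, such that
$$v(I+N)\equiv(w_1,\dots,w_{S-1})\pmod n,\qquad\|N\|=O(\ell^2).$$
Since $N^2=0$, the matrix $(I-N)\Phi(I+N)$ is similar to $\Phi$. We rename it $\Phi$. It has the required marks, and $\|\Phi\|=O(H\ell^5)$.

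**The matrix $B$.** The marking condition says that
$$c_j=\frac1n\Bigl(kw_j+\sum_{i\ge1}w_i\Phi_{ij}\Bigr)$$
is an integer for each $j\ge1$. Define $B$ by Eq. S1. Then $(wB)_j=kw_j$ for $j\ge1$. The same holds for $j=0$ because $wB\mathbf 1=kn$. This proves (P1).

All adjoined factors were $y-\nu$, and their supply is $\max(a,b)\ge(n-1-D)/2\ge S$. This proves (P2).

Finally, entries in any one column of $B$ differ by at most $2S\|\Phi\|$. This proves (P3).

## 4. From the small matrix to a balanced network

Put $a'=a-a_1$ and $b'=b-b_1$, so that $a'+b'=n-S$. It remains to enlarge $B$ to a balanced binary network, adding $a'$ eigenvalues $k$ and $b'$ eigenvalues $k+1$. Since $K\ge C_0H\ell^{11}$, we have
$$K\Delta/n\ge S(R+1).\tag{S3}$$

We may assume $k\le(n-1)/2$. Otherwise, replace $k$ by $n-1-k$, replace $B$ by $\mathbf 1w-B-I$, and exchange $a'$ and $b'$. This preserves (P1) and maps each nontrivial eigenvalue $\lambda$ of $\mathcal L(B)$ to $n-\lambda$. Complementing the final network undoes the change. In either case, entries in one column differ by at most $R+1$.

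We treat each column $j$ separately.

**Arranging a column on a line.** Let $u=\max_iB_{ij}$. By (P1) and Eq. S3,
$$u\ge kw_j/n\ge S(R+1).$$
Thus all entries of the column are positive, and $\sum_i(u-B_{ij})\le u$.

List the cells group by group, with the group containing cell $j$ last. Repeat this list for $u$ *rounds*. Omit cell $i$ from $u-B_{ij}$ rounds, with at most one omission per round. Lay the remaining copies end to end as intervals whose lengths are their weights. The line contains $B_{ij}$ copies of cell $i$ and has length $kw_j$.

Put $\eta=40h\Delta\le n/250$. The line has three properties.

(L1) The right ends of two copies of the same cell are at least $n-4\Delta$ apart. For consecutive rounds, only two omissions can shorten the distance $n$. Otherwise a whole round lies between the copies.

(L2) The first copy of cell $j$ ends beyond $0.9n$, since its group is last.

(L3) Every stretch of length $\eta$ contains an intact kit. Indeed, the stretch contains at least eight whole groups and meets at most two rounds. Each round has at most two groups that are not intact kits.

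**Cutting the line exactly.** Let $y$ be an integer at distance at least $\eta$ from both ends of the line. We construct a set $U_y$ of copies with total weight exactly $y$.

Choose an intact kit inside $[y-\eta,y]$. Take the longest initial segment of copies with weight at most $y+W-h\Delta$. This segment contains the kit, and it falls short of the bound by an integer $\rho\in[0,2\Delta)$. Replace the kit by a selection of weight $h\Delta+\rho$, using (K). The resulting set $U_y$ has weight $y$. It contains every copy ending at or before $y-\eta$, and no copy ending after $y+\eta$.

Now let $0=y_0<y_1<\dots<y_T=kw_j$ be integers with consecutive gaps in $[2\eta,0.51n]$. Let $U_{y_0}$ be empty and let $U_{y_T}$ contain all copies. The sets $U_{y_q}$ are nested, so the *portions* $U_{y_q}\setminus U_{y_{q-1}}$ partition the copies. Portion $q$ has weight $y_q-y_{q-1}$, and its copies end in $(y_{q-1}-\eta,\,y_q+\eta]$. By (L1), no portion contains two copies of the same cell.

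**Dividing the cell.** Let $s_*=\lceil n/(10k)\rceil$. Eq. S3 gives $2s_*\le\Delta$. Divide cell $j$ into $T=\lfloor w_j/s_*\rfloor\ge2$ *parts*. All have weight $s_*$, except that part 2 has weight $s_2\in[s_*,2s_*-1]$.

We *promote* an initial segment, possibly empty, of the list of parts $1,3,4,\dots,T,2$. The segment is chosen below. Let $w^*$ be its total weight. Set $d_q=k+1$ for promoted parts and $d_q=k$ for the others.

Cut the line into portions of weights
$$d_1s_1-w^*,\quad d_2s_2,\quad\dots,\quad d_Ts_T.$$
These sum to $kw_j$, and each is at least $n/10-2\Delta>2\eta$. If $s_*=1$, each is at most $k+1\le0.51n$. If $s_*\ge2$, then $ks_q\le3k(s_*-1)<0.3n$, so each is at most $0.31n$. The cutting procedure therefore applies.

By (L2), portion 1 contains no copy of cell $j$. If $s_*\ge2$, neither does portion 2.

**The matrix on the parts.** Having done this for all cells, link each part to all parts of every cell that occurs in its portion. This gives a $0/1$ replica of $B$ with no zero column. It is irreducible because $B$ is positive.

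In each cell with promoted parts, also link part 1 to every promoted part, including itself. No link is duplicated, since portion 1 avoids its own cell. Call the resulting matrix $M$.

The row sums of $M$ are the numbers $d_p$. Eq. S2 holds by the choice of portion weights, because the added links restore the missing $w^*$ in the column of part 1. The part weights have greatest common divisor $1$, since the cell weights are sums of them.

**Choosing the multiplicities.** Give each promoted part the quota $s_q-1$. If part 2 is not promoted, give it any quota $\theta\in[0,s_2-1]$. This is allowed: part 2 is loopless when $s_*\ge2$, and $\theta=0$ when $s_*=1$. Give all other parts quota zero.

Apply the lemma of Section 2. Together with the replication rule, it shows that cell $j$ contributes $w_j-1$ new eigenvalues, each equal to $k$ or $k+1$. The number equal to $k+1$ is
$$\begin{cases}\theta&\text{if no part is promoted},\\ is_*-1+\theta&\text{if $i$ parts are promoted, }1\le i\le T-1,\\ w_j-1&\text{if all parts are promoted}.\end{cases}$$
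Since $s_2\ge s_*$ and $w_j=(T-1)s_*+s_2$, these values cover all integers from $0$ to $w_j-1$. The choices for different cells are independent, and $\sum_j(w_j-1)=a'+b'$. We can therefore obtain exactly $b'$ new copies of $k+1$ and $a'$ new copies of $k$.

The result is a balanced binary network on $n$ nodes that realizes $f$. With Eq. 2, this proves part B. ∎

## 5. Estimates for the balanced landscape

Here we prove Corollary 2. Statement (i) follows from part B, because $X=0$ forces $f=(x-k)^{n-1-r}(x-k-1)^r$.

For upper bounds we may assume $r\le(n-1)/2$, by complementation. Suppose that $g$ is a monic integer polynomial of degree $D\le h+1$, with root sum $-\delta$ for some $\delta\in\{0,1,2\}$, and that $n\mid g(-k)$. Put $b=r+\delta$ and $a=n-1-D-b$, which are nonnegative for large $n$. Eq. 3 then gives a polynomial with root sum $m$ that satisfies Eq. 2. By part B,
$$X_{\rm bal}\le\sum_{g(\mu)=0}\bigl(|\mu|^2+|\mu|\bigr)\qquad\text{if }K\ge C_0H(2h+1)^{11}.\tag{S4}$$

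**Worst case.** Put $z=-k$. Two of the $2^{h+1}>n$ subsets of the powers $z^0,\dots,z^h$ have congruent sums modulo $n$. Their difference gives, up to sign, a monic polynomial $P$ of degree between $1$ and $h$, with coefficients in $\{0,\pm1\}$ and $n\mid P(z)$. Its roots have modulus below $2$. Eq. S4 with $g=(y+1)P$ and $H=2$ gives $X_{\rm bal}\le6(h+1)$.

Now let $n$ be odd and $k=(n-1)/2$. Take any balanced integer network, with $g$ as in Eq. 6. Both $k$ and $k+1$ are units modulo $n$, and $2z\equiv1$. By Eq. 2, $n$ divides the odd, hence nonzero, integer $2^Dg(1/2)$. Therefore
$$n\le\prod|1-2\mu|\le\exp(6X).$$
This proves (ii).

**Roots modulo an ordinary integer.** Over $n\le n_0$, the mean of $\omega(n)$ is $O(\ln\ln n_0)$ and the mean of $\ln(n/\operatorname{rad}n)$ is bounded. By Markov's inequality, the ordinary integers have density one.

Let $n$ be ordinary. Let $P$ be a nonzero integer polynomial of degree at most $t$ whose coefficients have greatest common divisor less than $2^t$. The primes that divide all its coefficients have product less than $2^t$. Modulo any other prime, $P$ has at most $t$ roots. Thus
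$$\#\{z\bmod n:\ \operatorname{rad}n\mid P(z)\}\le\frac n{\operatorname{rad}n}\,2^t\,t^{\omega(n)}\le2^{3t}.\tag{S5}$$

**Typical lower bound.** Suppose a balanced integer network has $X\le X_0:=\frac14\sqrt{\ln n}$. By Eq. 6, its polynomial $g$ belongs to a family, independent of $k$ and $r$, of size at most
$$(2X_0+1)\bigl(3\exp(3X_0)\bigr)^{2X_0}=n^{3/8+o(1)}.$$
By Eq. 2, $\operatorname{rad}n$ divides $z(z-1)g(z)$ at $z=-k$. This polynomial is monic and has degree at most $t$ for large $n$. By Eq. S5, only $n^{3/8+o(1)}$ values of $k$ are possible.

**Typical upper bound.** Let $\mathcal P$ be the set of polynomials of degree less than $t$ with integer coefficients in $[0,2^t)$. Then $|\mathcal P|=2^{t^2}\ge n$.

By Eq. S5, the number of ordered pairs $P,P'\in\mathcal P$ with $P(z)\equiv P'(z)\pmod n$, averaged over $z$, is at most
$$|\mathcal P|+2^{3t}|\mathcal P|^2/n\le2^{3t+1}|\mathcal P|^2/n.$$
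For all but $n2^{-t}$ residues $z$, this number is therefore at most $2^{4t+1}|\mathcal P|^2/n$. For such $z$, Cauchy–Schwarz shows that the value set $E=\{P(z)\bmod n:P\in\mathcal P\}$ has at least $n2^{-4t-1}$ elements.

The set $E$ contains $0$ and $1$. The Cayley graph of $\mathbb Z/n\mathbb Z$ generated by $\pm E$ is therefore connected, and its closed neighborhoods have at least $|E|$ elements. The neighborhoods of every third vertex on a shortest path are disjoint, so the diameter is at most $3n/|E|\le6\cdot2^{4t}$.

It follows that $-z^{2t}\equiv P(z)\pmod n$ for some integer polynomial $P$ of degree less than $t$ whose coefficients have absolute value at most $6\cdot2^{5t}\le64^t$. Put $g(y)=y^{2t}+P(y)$. It has root sum zero and satisfies $n\mid g(z)$. All its roots have modulus below $64$, since $|P(y)|<|y|^{2t}$ for $|y|\ge64$.

If $K\ge\sqrt n$ and $n$ is large, Eq. S4 applies with $H=64^t$ and gives $X_{\rm bal}=O(t)$.

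To cover every $r$, we exclude the exceptional residues for both $k$ and $n-1-k$. We also exclude the values with $K<\sqrt n$ and the exceptions to the lower bound. For large $n$, this removes at most $3n2^{-t}$ values of $k$, and Eq. 5 holds for all the others.

For these remaining values, $X_{\rm bal}\le\frac17\ln K$ and $K\ge(\ln n)^{20}$ when $n$ is large. Corollary 1 then realizes a polynomial of least excess among those with root sum $m$ that satisfy Eq. 2. Every balanced integer network with total strength $m$ gives a polynomial in this class, which completes the proof of (iii). ∎
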